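# Selection and Honest Inference for Varying Coefficients With Zero Regions: The Exact Exponents

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** A soft-thresholded varying coefficient is the soft threshold of an $m$-smooth function of a $d$-dimensional index. We ask how large such a coefficient must be before it can be selected, and how small an honest confidence set can be where it vanishes. The two questions have the same answer, and we find its exponent for every $m$, $d$ and $L_r$ norm. In $L_2$, thresholding makes selection easier than for smooth coefficients when $m<2+d/2$, and harder when $m>2+d/2$. For a scalar index and $m>1/2$, honest $L_2$ confidence balls can adapt to smoothness $\min(2m,m+5/2)$ and no further. The upper bounds rest on a new inequality for superlevel sets of smooth functions. We allow polynomially many covariates, assuming sub-Gaussian tails, a bounded total effect, and an index-free covariate second-moment matrix with an $\ell_1$-bounded inverse. Norms are taken away from the edge of the design. The bounds match up to logarithms if $d=1$ or $m\le2$, and up to an arbitrarily small power of the sample size otherwise.

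**KEY WORDS:** Adaptive confidence sets; Minimax testing; Soft thresholding; Variable selection; Yomdin–Gromov parametrization.

## 1 Introduction

A risk factor may matter for some patients and have no effect for others. In a study of preoperative opioid use, Yang et al. (2023) reported effects that disappear over ranges of body mass index. They described these with the varying coefficient model

$$Y=\sum_{j=1}^pX_j\beta_j(W)+\epsilon, \tag{1}$$

taking each $\beta_j$ to be the soft threshold of a smooth latent function. Their goals were to select variables, find zero regions, and make confidence statements that sharpen on those regions. They derived an $L_2$ convergence rate and proposed pointwise intervals that may reduce to $\{0\}$, with coverage stated for a fixed true function. This leaves two basic questions. How weak an effect can be selected? How large an effect can hide in a region that has been declared zero?

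Penalized methods for zero regions were developed by Kong et al. (2015) and Wang and Kai (2015). Bodelet et al. (2026) give pointwise inference for locally sparse coefficients in high dimensions. For finite-dimensional parameters, Pötscher (2009) and Ning and Cheng (2023) showed how uniform coverage limits sparse confidence statements. These works do not determine the selection boundary for thresholded functions.

For $m$-smooth functions without thresholding, the answers are classical. The $L_2$ estimation rate is $n^{-m/(2m+d)}$ (Stone, 1982), and the detection rate is $n^{-2m/(4m+d)}$ (Ingster and Suslina, 2003). The latter also governs selection in additive models (Ingster and Stepanova, 2014). Honest $L_2$ balls adapt to smoothness $2m$ and no further (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013), even under a rough design density (Aronow and Lopatto, 2026). Spatial inhomogeneity is known to change detection rates (Lepski and Spokoiny, 1999). Nonlinear transformations are known to change pointwise and supremum-norm rates (Juditsky et al., 2009; Ray and Schmidt-Hieber, 2016).

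Soft thresholding is Lipschitz, so one might expect it to preserve the classical theory. It preserves the $L_2$ estimation rate, but the rest changes. A very smooth latent function can rise just above the threshold and expose a narrow cap. In several dimensions it can expose thin curved filaments and sheets. The main difficulty is to bound how much signal these can hide.

We make three contributions. First, we find the exponents for selection, for honest bounds on zero regions, and for estimation, in every $L_r$ norm. One confidence set attains all of them under the conditions of Section 2.1. Second, for $d=1$ and $m>1/2$, we show that the adaptation limit $2m$ becomes $\min(2m,m+5/2)$. Finally, we prove the geometric fact behind these results: a superlevel set of a smooth function that is locally thin must be much thinner globally. The cases $r=1$, $r=\infty$ and $m\le2$ of the first result are elementary. The other cases use this inequality.

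## 2 Method

### 2.1 Model and conditions

For $m>0$, let $\mathbb F(m,M)$ be the Hölder ball on $\mathbb R^d$. Its members have derivatives up to order $\lceil m\rceil-1$ bounded by $M$, and those of top order are Hölder with exponent $m-\lceil m\rceil+1$ and constant $M$. Fix $0<\alpha<M$ and define

$$\zeta(x)=\operatorname{sign}(x)(|x|-\alpha)_+,\qquad \mathbb S_m=\{\zeta\circ\theta:\theta\in\mathbb F(m,M)\}.$$

The index $W$ takes values in $\mathbb W=[-1,2]^d$. Norms $\|\cdot\|_r$ are taken over $\mathbb D=[0,1]^d$, and $|A|$ is Lebesgue measure. The proofs apply equally to any fixed cube in the interior of $\mathbb W$.

For a known constant $L\ge3^d$, we assume the following.

- **(C1)** $W$ has a density $\omega$ with $L^{-1}\le\omega\le L$.
- **(C2)** $E(\epsilon\mid X,W)=0$. Given $W$, the variables $\epsilon,X_1,\dots,X_p$ each have sub-Gaussian norm at most $L$.
- **(C3)** $E(XX^T\mid W)=\Sigma$ does not depend on $W$, and the columns of $\Sigma^{-1}$ have $\ell_1$ norm at most $L$.
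- **(C4)** Every $\beta_j$ belongs to $\mathbb S_m$, and $\sup_{w\in\mathbb W}\sum_j|\beta_j(w)|\le L$.

Both $\omega$ and $\Sigma$ are unknown. Condition (C3) covers the independent, autoregressive and compound-symmetric designs simulated by Yang et al. (2023). We assume nothing about the number of zero regions or the slope at which a coefficient leaves zero. A confidence set is *honest* if its coverage holds uniformly under (C1)–(C4).

We observe three independent subsamples of size $n$, and assume

$$\mu=\{\log(np)/n\}^{1/2}\to0.$$

All statistical statements are for large $n$. Constants $c,C>0$ may depend on fixed parameters, but not on $n$, $p$ or the distribution.

### 2.2 A sparse confidence set

From the first subsample, compute the empirical second-moment matrix $\hat\Sigma$. Let $\hat\gamma_j$ minimize $\|\hat\Sigma\gamma-e_j\|_\infty$ over $\|\gamma\|_1\le L$, where $e_j$ is the $j$th unit vector. For the remaining observations put $Z_j=(\hat\gamma_j^TX)Y$. This decorrelation follows Cai et al. (2011) and Javanmard and Montanari (2014).

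Fix an integer $D\ge\max(m,2)$. Let $\mathcal A$ consist of the sets

$$Q\cap\{P_1>0\}\cap\{P_2>0\},$$

where $Q\subset\mathbb W$ is a box and $P_1,P_2$ are polynomials of degree at most $D$. It includes boxes and ellipsoids. Write $E_n$ for the average over the second subsample, and $P_nA=E_n1_A(W)$.

**DEFINITION 1:** The set $\mathcal C_j$ consists of all $b\in\mathbb S_m$ such that, for every $A\in\mathcal A$,

$$|E_n\{Z_j-b(W)\}1_A(W)|\le C_0\{\mu(P_nA)^{1/2}+\mu^2\}, \tag{2}$$

$$\int_A|b|\le C_0\{E_n|b(W)|1_A(W)+\mu\}. \tag{3}$$

The selected variables are $\hat S=\{j:0\notin\mathcal C_j\}$.

Here $C_0$ is a large constant depending only on $L,d,D$. Constraint (2) is a residual scan in the manner of Dümbgen and Spokoiny (2001) and Davies et al. (2009). Polynomial sets allow it to follow thin curved features. The rule $\hat S$ does not use $\alpha$, $M$ or $r$, and uses $m$ only through the upper bound $D$.

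## 3 Inference

### 3.1 Asymptotic properties

Let $\bar m=\min(m,2)$. For $1\le r\le\infty$, define

$$\kappa_r=\min\left\{\frac{m+\bar m+d/r}{m+\bar m+d},\ \frac{2\bar m+2d/r}{2\bar m+d}\right\},\qquad 
\lambda_r=\min\left\{\frac{2m}{2m+d},\ \frac{2\bar m+2d/r}{2\bar m+d}\right\}.$$

If $m\le2$, the first entries give both minima. If $m>2$, both minima switch to the second entry at

$$r_*=(2m+d)/(m-2).$$

Put $\Lambda=\log(1/\mu)$ if $d=1$ or $m\le2$. Otherwise put $\Lambda=\mu^{-\eta}$, for any fixed $\eta>0$.

**THEOREM 1 (Sparse confidence sets):** *Under (C1)–(C4), with probability at least $1-1/n$, we have $\beta_j\in\mathcal C_j$ for all $j$, and the following hold for all $j$, all $b,b'\in\mathcal C_j$ and all $r\in[1,\infty]$.*

*(i) $\|b-b'\|_r\le C_r\Lambda\mu^{\lambda_r}$.*

*(ii) If $b'$ vanishes on $R\in\mathcal A$, then $\|b1_R\|_r\le C_r\Lambda\mu^{\kappa_r}$.*

Taking $b'=\beta_j$ in (ii) bounds the confidence set on a true zero region. Taking $b=\beta_j$ bounds the true effect on an estimated zero region. The region $R\in\mathcal A$ may be chosen after seeing the data.

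**THEOREM 2 (Selection):** *On the same event, $\hat S$ excludes every $j$ with $\beta_j\equiv0$. It includes every $j$ for which $\|\beta_j\|_r>C_r\Lambda\mu^{\kappa_r}$ for some $r$.*

For lower bounds we use the *reference design*, in which $W$ is uniform, the $X_j$ are uniform on $\{-1,1\}$, $\epsilon\sim N(0,1)$, and all are independent. Let $P_b$ be the law of the data when $\beta=(b,0,\dots,0)$.

**THEOREM 3 (Optimality):** *Fix $r\in[1,\infty]$ and $\delta\in(0,1)$. There are $c>0$ and a prior $\pi$ on*

$$\{b\in\mathbb S_m:\ |b|\le1,\ \|b\|_r\ge cn^{-\kappa_r/2}\}$$

*such that $P_0$ and $\int P_b\,d\pi(b)$ are within $\delta$ in total variation. Moreover, every estimator of $\beta_1$ has maximal expected $L_r$ error at least $cn^{-\lambda_r/2}$.*

At this signal strength, the probabilities of false inclusion and worst-case false exclusion therefore sum to at least $1-\delta$. Likewise, when $\beta=0$, an honest level $1-\xi$ confidence set contains a function of norm at least $cn^{-\kappa_r/2}$ with probability at least $1-\xi-\delta$. Thus the exponents in Theorems 1 and 2 are exact when $p$ is at most polynomial in $n$.

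In $L_2$, comparison of

$$1-\kappa_2=\frac{d}{2m+2\bar m+2d}$$

with its classical counterpart $d/(4m+d)$ gives the transition at $m=2+d/2$. The following table shows two cases with a scalar index, omitting logarithms.

| $m$ | Estimation | Selection, smooth | Selection, thresholded |
|---|---|---|---|
| 2 | $n^{-2/5}$ | $n^{-4/9}$ | $n^{-9/20}$ (easier) |
| 4 | $n^{-4/9}$ | $n^{-8/17}$ | $n^{-13/28}$ (harder) |

### 3.2 Adaptive confidence balls

**THEOREM 4:** *Assume (C1)–(C4), with $d=1$, $m>1/2$ and $p\le n^L$. Fix $m'>m$ and $\xi\in(0,1/4)$, and put*

$$m_*=\min(2m,\ m+5/2).$$

*(i) There is an honest level $1-\xi$ confidence ball for $\beta_1$ whose $L_2$ diameter is, with probability at least $1-\xi$, at most*

$$C(\log n)^{3/2}n^{-s/(2s+1)}.$$

*Here $s=\min(m',m_*)$ if $\beta_1$ also belongs to $\mathbb S_{m'}$, and $s=m$ otherwise.*

*(ii) There is a constant function $b_0\in\mathbb S_m\cap\mathbb S_{m'}$ at which every honest level $1-\xi$ confidence set has $L_2$ diameter at least $cn^{-m_*/(2m_*+1)}$, with $P_{b_0}$-probability at least $1-3\xi$.*

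Hence honest adaptation between $m$ and $m'$ is possible, up to logarithms, exactly when $m'\le m_*$. However smooth the latent function is assumed to be, an honest ball can exploit at most $5/2$ further derivatives.

### 3.3 Thin superlevel sets

For $g_1,g_2\in\mathbb F(m,2M)$ and $y>0$, write

$$U(y)=\{x:g_1(x)>y,\ |g_2(x)|>y\}.$$

The second function lets us treat differences of thresholded functions. Let $B(x,\rho)$ denote a closed ball.

**THEOREM 5:** *Let $m>2$, $\eta>0$, $\nu>0$ and $0<y\le1$. Suppose that*

$$|U(y/8^d)\cap B(x,y^{1/m})|\le\nu y^{d/m}\qquad\text{for all }x\in\mathbb D.$$

*Then*

$$|U(y)\cap\mathbb D|\le C\nu^{m/(m-2)}y^{-\eta},$$

*where $C$ depends only on $d,m,M,\eta$. If $d=1$, one may take $\eta=0$.*

Summing the local bounds would give only $C\nu$. The exponent $m/(m-2)$ cannot be increased. To see this, take $g_2$ constant and let $g_1$ have a single positive cap $2y-|x-x_0|^2$. Then $\nu\asymp y^{d(m-2)/(2m)}$ and $|U(y)|\asymp y^{d/2}$.

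The proof approximates by polynomials at successive scales, a method due to Yomdin (1983, 1987). Buhovsky et al. (2026) use related methods to count components of prescribed height. Here we show that a set meeting many small cubes must contain smooth discs at fine scales, and that these discs force a large local volume.

## 4 Discussion

Soft thresholding has two opposite effects on inference. It prevents rapid sign changes, so averages reveal weak signals. It also creates narrow caps, which hide signal from tests designed for smooth functions. Theorems 1–4 determine the balance.

Our results concern statistical limits. We give no practical calibration or efficient algorithm for the confidence sets. We also do not treat the edge of the design or the limiting distribution of endpoint estimators. For $d\ge2$, two questions remain open: whether $y^{-\eta}$ in Theorem 5 can be replaced by logarithms, and what the exact adaptation limit is.

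## Appendix

### A.1 Proof of Theorem 5

**LEMMA 1:** *Let $G_1,G_2$ be functions on $B(0,\delta)\subset\mathbb R^j$ with $G_1(0)>y$ and $|G_2(0)|>y$. Suppose $|G_i-a_i|\le|G_i(0)|/8$ for affine functions $a_i$ with $a_i(0)=G_i(0)$. Then $G_1>y/8$ and $|G_2|>y/8$ on some sub-ball of radius $\delta/8$.*

*Proof.* Rescale so that $\delta=1$. Write $\nabla a_i=|\nabla a_i|v_i$ with $|v_i|=1$. Let $\sigma$ be the sign of $a_2(v_1/2)$, with $\sigma=1$ at zero. Consider the ball of radius $1/8$ centered at $v_1/2+\sigma v_2/4$. Its points $z$ satisfy $|z|\le7/8$ and $z\cdot v_1\ge1/8$. Thus $a_1(z)\ge a_1(0)$, and

$$|a_2(z)|\ge|a_2(v_1/2)|+|\nabla a_2|/8\ge|a_2(0)|/4.$$

Subtracting the approximation errors proves the claim. ∎

#### Dimension one

Call $x\in U(y)$ *$(y,\ell)$-thin* if $U(y/8)\cap[x-\ell,x+\ell]$ contains no interval of length $\ell/4$. We refer to $[x-\ell,x+\ell]$ as the window of $x$.

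**LEMMA 2:** *For $d=1$, $m>2$ and $y,\ell\in(0,1]$, the $(y,\ell)$-thin points in $\mathbb D$ have measure at most $C\ell(\ell^2/y)^{1/(m-2)}$.*

*Proof.* Put $u=y^{1/m}$. The bound is trivial for $\ell\ge u$, so assume $\ell<u$. For each thin point $x$, some $g\in\{g_1,g_2\}$ satisfies

$$|g(x)|>y,\qquad \min|g|\le y/8,\qquad\max|g''|>y/(4\ell^2), \tag{4}$$

where the extrema are over the window. Indeed, replace $g_i$ by the constant $g_i(x)$ whenever $|g_i|>y/8$ throughout the window. This does not change $U(y/8)$ there. If neither resulting function has second derivative exceeding $y/(4\ell^2)$ in absolute value, Lemma 1 contradicts thinness.

Fix $g$. Take a maximal set of $N$ points of $\mathbb D$ that satisfy (4) and have disjoint windows. It suffices to prove $N\le C(\ell^2/y)^{1/(m-2)}$.

On an interval of length $8u$, the function $g$ is within $y/8$ of a piecewise polynomial $P$ with bounded degree and boundedly many pieces. By (4), each window in that interval contains a breakpoint, or a root of $P^2=y^2/4$ in a nonconstant piece. The interval therefore contains boundedly many windows. So we can retain $cN$ points that are $3u$-separated.

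Let $k=\lceil m\rceil-1$. Take $k+1$ consecutive retained points. Let $J$ be the smallest interval containing their windows, and let $s\ge u$ be its length. Then $J$ contains $k+1$ points that are $u$-separated and satisfy $|g|\le u^m$. By the mean value theorem for divided differences, for each $l\le k$ there is a point of $J$ where

$$|g^{(l)}|\le Cu^{m-l}\le Cs^{m-l}.$$

The Hölder condition and successive integration give $\sup_J|g''|\le Cs^{m-2}$. By (4), $s\ge c(y/\ell^2)^{1/(m-2)}$.

Disjoint groups of consecutive points give disjoint intervals $J\subset[-1,2]$. Hence $N\le C\{1+(\ell^2/y)^{1/(m-2)}\}$. If $N\ge1$, then (4) gives $y/\ell^2\le8M$, so the term $1$ can be absorbed. ∎

Theorem 5 for $d=1$ is trivial if $\nu\ge1/8$. Otherwise take $\ell=8\nu y^{1/m}$. Every point of $U(y)\cap\mathbb D$ is then thin, and Lemma 2 gives the bound $C\nu^{m/(m-2)}$.

#### General dimension

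We use two published results. Fix an integer $k\ge2$.

**Algebraic lemma** (Yomdin, 1987; Gromov, 1987; see Pila and Wilkie, 2006). A semialgebraic subset of $[-1,1]^N$ of dimension at most $d$ is the union of the images of at most $C$ maps on $(0,1)^d$ whose derivatives through order $k+1$ are bounded by $1$. The constant depends only on $N,k$ and the number and degrees of the defining polynomials.

**Quantitative Sard theorem** (a special case of Yomdin, 1983, Theorem 1.1). Let $\Psi$ map a cube of side between $1/3$ and $1$, and of dimension at most $d$, into $\mathbb R^d$. Suppose its derivatives through order $k+1$ are bounded by $C_1$. For $K\ge1$ and $0\le j<d$, the image of $\{z:\sigma_{j+1}(D\Psi(z))\le C_1/K\}$ is covered by $CK^{j+d/k}$ balls of radius $1/K$, where $C=C(d,k,C_1)$. Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, padded with zeros.

Fix a positive integer $T$, and set

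$$K=\lceil3y^{-1/(mT)}\rceil,\qquad u=K^{-T}.$$

Then $4^{-T}y^{1/m}\le u\le y^{1/m}$. Constants may depend on $k$ and $T$, which are chosen last.

Call $x$ *$(j,s)$-regular* if there is a $C^2$ map $\chi$ from the unit ball of $\mathbb R^j$ to $\mathbb R^d$ with $\chi(0)=x$ and

$$c_0sK^{-2}|v-v'|\le|\chi(v)-\chi(v')|\le s|v-v'|,\qquad\|D^2(g_i\circ\chi)\|\le|g_i(x)|+s^m\quad(i=1,2). \tag{5}$$

Here $c_0$ is a small constant. Regularity for $j$ implies regularity for smaller $j$. Every point is $(0,s)$-regular by convention. Every point is also $(d,1)$-regular, using $\chi(v)=x+cv$.

For a cube $Q$, let $3Q$ be its closed concentric triple.

**LEMMA 3:** *Let $Q$ have side $s\in[u,1]$, and let $0\le j<d$. The points of $3Q$ that are not $(j+1,s)$-regular are covered by $C\log^2(1/u)K^{j+d/k}$ balls of radius $s/K$.*

*Proof.* Let $P_i$ be the Taylor polynomial of $g_i$ of degree $\lceil m\rceil-1$ at the center $x_Q$. On $3Q$,

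$$\|D^l(g_i-P_i)\|\le Cs^{m-l}\qquad(l=0,1,2).$$

Cover $3Q$ by shells for $P_i$. The first is $\{|P_i|\le h_i\}$ with $h_i=s^m$. The others are $\{h_i/2\le|P_i|\le h_i\}$ with $h_i=2^as^m$, $a\ge1$. Since the $P_i$ are bounded on $3Q$, at most $C\log^2(1/u)$ pairs of shells are needed.

For each pair, apply the algebraic lemma to

$$\left\{\left(\frac{x-x_Q}{3s},\frac{P_1(x)}{h_1},\frac{P_2(x)}{h_2}\right):x\in3Q\text{ lies in both shells}\right\}.$$

Let $\Psi$ be the first $d$ coordinates of one resulting map, and put $\varphi=x_Q+3s\Psi$. We have $\|D^2(P_i\circ\varphi)\|\le Ch_i$. The chain rule gives $\|D^2\{(g_i-P_i)\circ\varphi\}\|\le Cs^m$. Consequently, for any $x$ in the image of $\varphi$,

$$\sup\|D^2(g_i\circ\varphi)\|\le Ch_i\le C\{|g_i(x)|+s^m\}. \tag{6}$$

Write $x=\varphi(z)$. Let $I$ index the coordinates of $z$ that lie in $[1/K,1-1/K]$, and let $D_I$ denote differentiation in those coordinates.

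Suppose first that $\sigma_{j+1}(D_I\Psi(z))>1/K$. Choose a linear isometry $O$ of $\mathbb R^{j+1}$ into $\mathbb R^I$ with $|D\Psi(z)Ov|\ge|v|/K$. For small $c_1$, the map

$$\chi(v)=\varphi(z+c_1K^{-1}Ov)$$

is defined on the unit ball. The matrix $D\Psi$ stays within $1/(2K)$ of $D\Psi(z)$ at the points involved. Together with (6), this gives (5), so $x$ is $(j+1,s)$-regular.

Otherwise, move each coordinate outside $I$ to the nearer of $1/K$ and $1-1/K$, obtaining $\bar z$. Then

$$|\Psi(z)-\Psi(\bar z)|\le C/K,\qquad\sigma_{j+1}(D_I\Psi(\bar z))\le C/K.$$

The point $\bar z$ lies on a face of $[1/K,1-1/K]^d$ with free coordinates $I$. There are $3^d$ faces, including the cube itself. Applying the Sard theorem on each face, and summing over maps and shells, gives the cover. ∎

*Step 1: counting cubes.* Subdivide $\mathbb D$ successively into cubes of side $K^{-t}$, for $t=0,\dots,T$. For $t\ge1$, the *type* of a generation-$t$ cube $Q$ is the largest $j\le d$ such that every point of $3Q$ is $(j,K^{1-t})$-regular. By Lemma 3, a cube has at most $HK^j$ children of type $j$, where

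$$H=C\log^2(1/u)K^{d/k}.$$

For $j=d$ this is trivial.

Fix a sequence of types $j_1,\dots,j_T$, and put $j_0=d$. For $1\le j\le d$, define

$$t_j=\max\{t:j_t\ge j\},\qquad\tau_j=\min(1,K^{1-t_j}).$$

Then $u\le\tau_1\le\dots\le\tau_d$ and $\sum_{t=1}^Tj_t\le\sum_{j=1}^dt_j$. The number of generation-$T$ cubes with this sequence is therefore at most

$$H^TK^d\prod_{j=1}^d\tau_j^{-1}. \tag{7}$$

For any such cube $Q$, every point of $3Q$ is $(j,\tau_j)$-regular for every $j$. This holds because the triples of nested cubes are nested.

*Step 2: producing volume.* Suppose such a cube $Q$ contains a point $x_0\in U(y)$. Define

$$a_j=u(u/\tau_j)^{(m-2)/2},\qquad\rho_j=c_24^{-j}a_j,$$

with $c_2$ small. Then $\rho_{j+1}\le\rho_j/4$ and $\sum_j\rho_j\le u$.

Take any $x\in3Q\cap U(y/8^{j-1})$ and its $(j,\tau_j)$-regular map $\chi$. On the parameter ball of radius $\delta=\rho_j/\tau_j$, the error of the affine Taylor approximation to $g_i\circ\chi$ is at most

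$$\{|g_i(x)|+\tau_j^m\}\delta^2\le c_2^2\{|g_i(x)|+u^m\}\le|g_i(x)|/8.$$

Here we used $u^m\le y\le8^d|g_i(x)|$. By Lemma 1, $\chi$ maps a ball of radius $\delta/8$ into $U(y/8^j)\cap B(x,\rho_j)$. If $j<d$, then by (5) this image contains at least

$$c\{\rho_j/(K^2\rho_{j+1})\}^j$$

points that are $3\rho_{j+1}$-separated. If $j=d$, the image has volume at least $c(\rho_d/K^2)^d$.

Start from $x_0$. At stages $j=1,\dots,d-1$, replace every current point by its separated set. At stage $d$, replace every point by the whole image. All points stay in $B(x_0,u)\subset3Q$, so every stage is justified.

The descendants of a point created at stage $j$ stay within $\sum_{l>j}\rho_l\le4\rho_{j+1}/3$ of it. The final images are therefore disjoint. Multiplying the counts gives

$$|U(y/8^d)\cap B(x_0,u)|\ge cK^{-d(d+1)}\rho_d^d\prod_{j<d}\left(\frac{\rho_j}{\rho_{j+1}}\right)^j\ge cK^{-d(d+1)}\prod_{j=1}^da_j.$$

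By hypothesis, the left side is at most $C\nu u^d$. Hence

$$\prod_{j=1}^d(u/\tau_j)\le C\{K^{d(d+1)}\nu\}^{2/(m-2)}. \tag{8}$$

*Step 3: summation.* There are $(d+1)^T$ type sequences. By (7) and (8), the number of generation-$T$ cubes meeting $U(y)$ is at most

$$CH^TK^{C_2}u^{-d}\nu^{2/(m-2)},\qquad C_2=d+2d(d+1)/(m-2).$$

Each contains volume at most $C\nu u^d$ of $U(y)$. Thus

$$|U(y)\cap\mathbb D|\le C\nu^{m/(m-2)}\log^{2T}(1/u)\,u^{-d/k-C_2/T}.$$

Choosing $k$ and $T$ with $d/k+C_2/T<m\eta$ completes the proof. ∎

### A.2 Proofs of Theorems 1 and 2

**LEMMA 4:** *With probability at least $1-1/n$, for all $j$ and all $A\in\mathcal A$,*

$$\|\Sigma\hat\gamma_j-e_j\|_\infty\le C\mu,\qquad\beta_j\in\mathcal C_j,\qquad|A|\le C(P_nA+\mu^2).$$

*Proof.* With large constants, each of the four concentration bounds below fails with probability at most $1/(4n)$.

Bernstein's inequality bounds all entries of $\hat\Sigma-\Sigma$ by $C\mu$. Since $\Sigma^{-1}e_j$ is feasible and $\|\hat\gamma_j\|_1\le L$, the first claim follows. Condition on such a first subsample. By (C2)–(C4), $Z_j$ has bounded sub-exponential norm given $W$, and

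$$|E(Z_j\mid W)-\beta_j(W)|\le C\mu. \tag{9}$$

The class $\mathcal A$ has finite Vapnik–Chervonenkis dimension $V$, so it picks out at most $(n+1)^V$ subsets of the sample. Condition on the indices, apply Bernstein's inequality to each subset and each $j$, and use (9). This gives (2) for $\beta_j$.

Next, $|\beta_j|\le L$. Symmetrization, the same count of subsets and Hoeffding's inequality give

$$\max_j\sup_A\big|(E_n-E)|\beta_j|1_A\big|\le C\mu.$$

With (C1), this gives (3).

Finally, the relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that

$$\Pr\left\{\sup_A\frac{\Pr(W\in A)-P_nA}{\Pr(W\in A)^{1/2}}>t\right\}\le4(2n+1)^Ve^{-nt^2/4}.$$

Taking $t=C\mu$ proves the last claim. ∎

Work on this event. Let $b,b'\in\mathcal C_j$ and $f=b-b'$. If $f\ge y$ on $A\in\mathcal A$, or $f\le-y$ on $A$, then (2) gives

$$yP_nA\le2C_0\{\mu(P_nA)^{1/2}+\mu^2\}.$$

Since $y\le2M$ when $A$ is nonempty, Lemma 4 yields

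$$|A|\le C\mu^2/y^2\quad\text{whenever }A\in\mathcal A\text{ and either }f\ge y\text{ on }A\text{ or }f\le-y\text{ on }A. \tag{10}$$

Define three heights:

$$\psi=\mu^{2m/(2m+d)},\qquad y_0=\mu^{(m+\bar m)/(m+\bar m+d)},\qquad y_\infty=\mu^{2\bar m/(2\bar m+d)}.$$

They coincide if $m\le2$. If $m>2$, direct calculation gives $\psi\le y_0\le y_\infty$ and

$$\psi^{r_*}y_0^{1-r_*}=\mu,\qquad\psi^{r_*}y_\infty^{r-r_*}=\mu^{(4r+2d)/(4+d)}. \tag{11}$$

**LEMMA 5:** *Let $b,b'\in\mathbb S_m$, and suppose $f=b-b'$ satisfies (10). Then $\|f\|_\infty\le Cy_\infty$. If $m>2$, $1\le r<\infty$ and $\psi\le a\le y_\infty$, then*

$$\int_{\mathbb D\cap\{|f|>a\}}|f|^r\le C\Lambda\psi^{r_*}\max(a^{r-r_*},y_\infty^{r-r_*}). \tag{12}$$

*For every $m$ and $r$, $\|f\|_r\le C\Lambda\mu^{\lambda_r}$.*

*Proof.* Write $b=\zeta(\theta)$ and $b'=\zeta(\theta')$. Consider the four pairs

$$g_1\in\{\theta-\alpha,\ -\theta-\alpha,\ \theta'-\alpha,\ -\theta'-\alpha\},\qquad g_2=\theta-\theta'.$$

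We use $\zeta(x)=(x-\alpha)_+-(-x-\alpha)_+$ and $|x_+-x'_+|=\min\{\max(x,x')_+,|x-x'|\}$. The two contributions to $f$ never have opposite signs. Therefore

$$\{|f|>2y\}\subset\bigcup_{\text{four pairs}}U(y)\subset\{|f|>y\}, \tag{13}$$

and $f$ has the sign of $g_2$ on each $U(y)$.

Suppose $x\in U(y)\cap\mathbb D$. On a ball of radius $cy^{1/\bar m}$ about $x$, each $g_i$ is within $y/8$ of an affine function agreeing with it at $x$. By Lemma 1, $U(y/8)$ contains a cube in $\mathbb W$ of side $cy^{1/\bar m}$. The sign of $f$ is constant on this cube, so (10) gives $y^{2+d/\bar m}\le C\mu^2$. This proves the supremum bound, and settles the case $m\le2$.

Let $m>2$. On a box $Q\subset\mathbb W$ of diameter at most $cy^{1/m}$, the $g_i$ are within $y/4$ of Taylor polynomials $P_i$ of degree at most $D$. Then $U(y)\cap Q$ is covered by the two sets

$$Q\cap\{P_1>3y/4\}\cap\{\pm P_2>3y/4\}\in\mathcal A,$$

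on which $\pm f>y/2$, respectively. By (10), $|U(y)\cap Q|\le C\mu^2/y^2$.

Apply this with $y/8^d$ in place of $y$, covering $B(x,y^{1/m})$ by boundedly many boxes. The hypothesis of Theorem 5 then holds with

$$\nu=C\mu^2y^{-2-d/m}=C(\psi/y)^{(2m+d)/m}.$$

Using that theorem with $\eta/2$, and then (13), we obtain

$$|\{|f|>y\}\cap\mathbb D|\le Cy^{-\eta/2}(\psi/y)^{r_*},$$

with $\eta=0$ if $d=1$. Summing over the $O\{\log(1/\mu)\}$ dyadic heights between $a$ and $Cy_\infty$ gives (12). The last assertion follows from (11) and (12) with $a=\psi$. ∎

This proves coverage and Theorem 1(i).

For (ii), partition $\mathbb W$ into boundedly many boxes on which every member of $\mathbb F(m,M)$ oscillates by less than $2\alpha$. The function $b$ cannot take both signs on such a box $Q$. Put $A=R\cap Q$, which belongs to $\mathcal A$. Since $b'=0$ on $A$, (2) gives

$$E_n|b|1_A=|E_n(b-b')1_A|\le C\mu.$$

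By (3) and summation over the boxes, $\int_R|b|\le C\mu$. For $r<\infty$ it follows that

$$\|b1_R\|_r^r\le C\mu y_0^{r-1}+\int_{\mathbb D\cap\{|f|>Cy_0\}}|f|^r.$$

If $m\le2$, the integral vanishes. If $m>2$, (11) and (12) bound it by

$$C\Lambda\max\{\mu y_0^{r-1},\ \mu^{(4r+2d)/(4+d)}\}.$$

In both cases the total is at most $C\Lambda\mu^{r\kappa_r}$. The case $r=\infty$ is the supremum bound of Lemma 5. This proves Theorem 1.

For Theorem 2, coverage implies $j\notin\hat S$ whenever $\beta_j\equiv0$. If $j\notin\hat S$, apply Theorem 1(ii) with $b=\beta_j$, $b'=0$ and $R=\mathbb D$. ∎

### A.3 Proof of Theorem 3

We use the second-moment method for sparse mixtures (Ingster and Suslina, 2003). In the reference design, $X_1Y=b(W)+N(0,1)$. Hence, for perturbations $h,h'$ of a function $b_0$,

$$E_{b_0}\left(\frac{dP_{b_0+h}}{dP_{b_0}}\frac{dP_{b_0+h'}}{dP_{b_0}}\right)=\{Ee^{h(W)h'(W)}\}^{3n}. \tag{14}$$

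If $g$ has sufficiently small Hölder norm, then $g_+=\zeta(\alpha+g)$ belongs to $\mathbb S_m$. Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$.

*Many caps.* Put $1/t=\lceil n^{1/\{2(m+\bar m+d)\}}\rceil$. Divide $\mathbb D$ into $N=t^{-d}$ cubes of side $t$. In each cube, choose one of $J\asymp t^{-d}$ functions independently and uniformly, as follows.

If $m\le2$, choose a subcube of side $t^2$, with lower corner $x$, and use

$$c\,t^{2m}\phi\{(w-x)/t^2\}.$$

If $m>2$, let $v\in[0,1]^d$ be the rescaled coordinate in the cube. Choose $z$ from a maximal $2t$-separated subset of $[3/8,5/8]^d$, and use

$$c\,t^m\phi(v)(t^2-|v-z|^2).$$

Let $g$ be the sum over the cubes, and put $b=g_+$. In both cases the Hölder norm of $g$ is at most $Cc$. Each cube contributes one cap of height $ct^{m+\bar m}$ and width of order $t^2$. Different choices in a cube give disjoint caps. Thus

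$$\|b\|_r\asymp c\,t^{m+\bar m+d/r},$$

which corresponds to the first entry of $\kappa_r$.

For two independent draws $b,b'$, the number $N_0$ of matching choices is binomial with parameters $N$ and $1/J$. Also $n\int bb'\le Cc^2N_0$. By (14), the second moment of the mixture likelihood ratio is at most

$$Ee^{Cc^2N_0}\le\exp\{(N/J)(e^{Cc^2}-1)\}\le1+\delta^2$$

for small $c$. This bounds the total variation by $\delta$.

*One cap.* The second entry of $\kappa_r$ matters only when $m>2$. Let $w_0$ be the center of $\mathbb D$, put $\ell=n^{-1/(4+d)}$, and take

$$b=\{c\phi(w)(\ell^2-|w-w_0|^2)\}_+.$$

Then $n\int b^2\le Cc^2$ and $\|b\|_r\asymp c\ell^{2+d/r}$. By (14), the point mass at $b$ is a suitable prior.

*Estimation.* The two hypotheses $0$ and $b$ give the second entry of $\lambda_r$. For the first entry, note that $\mathbb S_m$ contains $c+\mathbb F(m,c)$ for small $c$. The minimax $L_r$ error for Gaussian regression over this Hölder ball is at least of order $n^{-m/(2m+d)}$ (Stone, 1982). ∎

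### A.4 Proof of Theorem 4

Put

$$\ell=\mu^{4/(2m_*+1)},\qquad\Delta=\mu^{4m_*/(2m_*+1)}\log n.$$

Let $\mathcal I$ be the intervals of a grid of mesh $\ell/8$ that lie in $[-1/2,3/2]$. Define

$$\mathcal Q(f)=\sum_{I\in\mathcal I}|I|^{-1}\left(\int_If\omega\right)^2.$$

Its square root is a seminorm, bounded by a constant times the $L_2[-1/2,3/2]$ norm.

**LEMMA 6:** *If $b,b'\in\mathbb S_m$ and $f=b-b'$ satisfies (10), then $\|f\|_2^2\le C\{\mathcal Q(f)+\Delta\}$.*

*Proof.* Points with $|f|\le C\ell^m$ contribute at most $C\ell^{2m}\le C\Delta$, because $m_*\le2m$. For any other $x\in\mathbb D$, choose a dyadic $y$ with $2y<|f(x)|\le4y$. By (13), $x\in U(y)$ for one of the four pairs.

If $x$ is not $(y,\ell)$-thin for that pair, its window contains some $I\in\mathcal I$ on which $|f|>y/8$. The sign of $f$ is constant on $I$, so

$$f(x)^2\le C\left(|I|^{-1}\int_If\omega\right)^2.$$

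Each $I$ serves points in a set of length at most $2\ell$. These points therefore contribute at most $C\mathcal Q(f)$.

If $m\le2$, Lemma 1 shows that there are no thin points with $y\ge C\ell^m$. If $m>2$, Lemma 2 bounds the contribution of thin points at height $y$ by

$$Cy^2\ell(\ell^2/y)^{1/(m-2)}. \tag{15}$$

There are $O(\log n)$ heights to consider.

For $m\le5/2$, (15) is nonincreasing in $y$, so it is at most $C\ell^{2m}$.

For $m>5/2$, (15) is increasing in $y$. Now $y_0=\mu^{(m+2)/(m+3)}$ and $\ell=\mu^{2/(m+3)}$. For $y\le y_0$, (15) is therefore at most

$$C\mu y_0=C\mu^{4m_*/(2m_*+1)}.$$

Since $r_*>2$, (11) and (12) bound the whole contribution of $\{|f|>y_0\}$ by $C\mu y_0\log n$. ∎

*Proof of (i).* Take $D\ge m'$. Choose $\hat\beta$ from $\mathcal C_1\cap\mathbb S_{m'}$ if possible, and otherwise from $\mathcal C_1$. Set $\hat\beta=0$ if $\mathcal C_1$ is empty. Put $f=\beta_1-\hat\beta$. Condition on the first two subsamples, on the event of Lemma 4.

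We estimate the error from the third subsample, following Robins and van der Vaart (2006). As in Aronow and Lopatto (2026), we leave the design density inside the quadratic form. With $V_i=Z_{i1}-\hat\beta(W_i)$, let

$$\hat{\mathcal Q}=\frac1{n(n-1)}\sum_{i\ne i'}V_iV_{i'}\sum_{I\in\mathcal I}\frac{1_I(W_i)1_I(W_{i'})}{|I|}.$$

By (9), its mean is $q=\mathcal Q(f+e)$ for a function $e$ with $|e|\le C\mu$. The conditional second moments of the $V_i$ are bounded. Hence the first projection of the kernel has second moment at most $Cq$, and the kernel itself has second moment at most $C/\ell$. It follows that

$$\operatorname{var}(\hat{\mathcal Q})\le C\{q/n+1/(n^2\ell)\}.$$

Since $n^{-1}\ell^{-1/2}\le\Delta$, Chebyshev's inequality gives

$$|\hat{\mathcal Q}-q|\le q/2+C\Delta$$

with probability at least $1-\xi/2$.

Use the ball centered at $\hat\beta$ with squared radius $C(\hat{\mathcal Q}_++\Delta)$. By Lemma 6 and $\mu^2\le\Delta$, it covers $\beta_1$ on the two events just described. On the same events its squared radius is at most

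$$C\left(\int_{-1/2}^{3/2}f^2+\Delta\right).$$

Apply Lemma 5 on $[-1/2,3/2]$. It bounds the integral by $C(\log n)^2\mu^{4m/(2m+1)}$. If $\beta_1\in\mathbb S_{m'}$, then also $\hat\beta\in\mathbb S_{m'}$, and the lemma applies with $m'$ in place of $m$. Finally, $\mu^2\asymp\log n/n$, and the total failure probability is at most $1/n+\xi/2\le\xi$. This proves (i).

*Proof of (ii).* It suffices to find $b_0$ and a prior supported at $L_2$ distance at least $cn^{-m_*/(2m_*+1)}$ from $b_0$, whose mixture is within $\xi$ of $P_{b_0}$ in total variation. Under $P_{b_0}$, an honest set then meets the support of the prior with probability at least $1-2\xi$. It also contains $b_0$ with probability at least $1-\xi$.

For $m\ge5/2$, take $b_0=0$ and apply Theorem 3, noting that

$$\kappa_2=\frac{2m+5}{2m+6}=\frac{2m_*}{2m_*+1}.$$

For $m<5/2$, use Ingster's classical prior. Let $b_0$ be a small positive constant, put $1/t=\lceil n^{2/(4m+1)}\rceil$, and set

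$$h(w)=c\,t^m\sum_{k=0}^{1/t-1}\sigma_k\phi(w/t-k),$$

with independent uniform signs $\sigma_k$. Then $b_0+h\in\mathbb S_m$ and $\|h\|_2\asymp c\,n^{-2m/(4m+1)}$. By (14), the second moment of the mixture likelihood ratio is at most

$$E\exp\left\{n\int hh'+n\int(hh')^2\right\}\le\exp\{Cc^4(n^2t^{4m+1}+nt^{4m})\}.$$

Because $m>1/2$, this is at most $1+\xi^2$ for small $c$. ∎
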